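\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\RRR}{\texttt{RRR}}
\newcommand{\GRRR}{\texttt{GRRR}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\alg}{\mathrm{alg}}

\title{Any Order Will Do, Given Monotonicity and Weak Submodularity:\\
A Short Proof of the $(1+\gamma)$ Bound for Reviewer Round Robin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the welfare guarantee for Greedy Reviewer Round Robin ($\GRRR$), an algorithm of Payan and Zick that chooses the order in which papers pick reviewers. Their theorem assumes that a size-scaled welfare function, defined on all sets of paper--position tuples, is monotone and $\gamma$-weakly submodular. It concludes that the greedy order has welfare within a factor $1+\gamma$ of the best order. We show that the same assumptions give this conclusion for \emph{every} order of the papers. The proof is one identity followed by one telescoping sum. It uses no property of the algorithm, no matroids, and no case analysis. It also avoids an intermediate inequality of the original proof, which we show can fail.
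\end{abstract}

\section{Introduction}
\label{sec:intro}

Conferences must share a limited supply of expert reviewers among many submissions. A natural way to do so fairly is to let the papers take turns picking reviewers. \citet{pz-extended} develop this idea into Reviewer Round Robin ($\RRR$), a mechanism designed to keep assignments envy-free up to one reviewer while respecting the constraints of peer review.

The quality of the resulting assignment depends on who picks when. If two papers want the same expert, and only one of them has a good second choice, then it is better for that paper to wait. Greedy Reviewer Round Robin ($\GRRR$) searches for a good order by repeatedly appending the paper that yields the highest welfare. To analyze it, Payan and Zick encode orders as sets of paper--position tuples and turn welfare into a set function $f$. Their main theorem states that $\GRRR$ is a $(1+\gamma)$-approximation to the best order whenever $f$ is monotone and $\gamma$-weakly submodular.

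Their proof compares the greedy order with an optimal one, position by position. This requires showing that $\GRRR$ is greedy for $f$, and dealing separately with positions whose optimal paper has already been used. Does the theorem need this comparison at all?

\subsection{Our Contributions}

We show that it does not. Under the same two assumptions on $f$, any two orders of all the papers have welfare within a factor $1+\gamma$ of each other (Theorem~\ref{thm:main}). The guarantee for $\GRRR$ is a special case, with the same constant.

The idea is to give every paper an extra copy in position $1$. This erases the order, so the optimal order and the given order are sent to sets of equal value. The optimum plays no further part. We then insert the extra copies from last paper to first, and the cost of doing so telescopes along the \emph{suffixes} of the given order.

This argument dispenses with the two partition matroids of the original analysis, its inductive lemma identifying $\GRRR$ with greedy maximization of $f$, and its two-case comparison of greedy and optimal choices. Removing the comparison also closes a gap, since the comparison can be false on an instance satisfying all the assumptions (Proposition~\ref{prop:gap}).

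\subsection{Related Work}

The closest work is that of \citet{pz-extended}, to whom the algorithms, the encoding of orders, the function $f$, and the $1+\gamma$ guarantee for $\GRRR$ (their Theorem~5.1) are due. The conference version gives the ratio $1+\gamma^2$ \citep{pz-ijcai}. We know of no other proof of the guarantee, and of no earlier observation that its assumptions yield the bound for all orders.

Expanding the value of a union into marginal gains, and bounding each by a gain on a smaller set, is a classical technique. It underlies the analysis of greedy algorithms by \citet{fisher1978}, which Payan and Zick adapt, and we use it too. What differs here is the choice of the union and of the smaller sets.

The relaxation of submodularity used below goes back to \citet{lehmann2006}, who study greedy allocation under limited complementarities. Under this relaxation, \citet[Theorem~9]{gatmiry2018} prove a ratio of $1+\gamma$, in our notation, for greedy maximization of a monotone function over one matroid. That result does not directly cover $\GRRR$, which may repeat neither a paper nor a position. \citet{caragiannis2023} study the choice of agent orders in a different model, in which each agent acts once. Our proof relies on none of these results.

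\section{Preliminaries}
\label{sec:prelim}

We work in the model of \citet{pz-extended}. There are $n$ papers $P=\{p_1,\dots,p_n\}$ and a set of reviewers with load limits. Paper $p$ has affinity $v_p(r)\ge 0$ for reviewer $r$. The \emph{welfare} of an assignment is the total affinity of its assigned pairs. We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$.

An \emph{order} $\cO$ is a list of distinct papers, and it is \emph{full} if it lists all $n$ of them. $\RRR$ passes through $\cO$ for $k$ rounds. On its turn, a paper takes its best feasible reviewer, subject to an envy check by the papers that tried for that reviewer earlier. The mechanism stops if some paper cannot pick. Let $W(\cO)$ be the resulting welfare, which Payan and Zick denote $\mathrm{USW}_{\RRR}(\cO)$. Our theorem uses nothing about $W$ except that it is a non-negative function of the order. $\GRRR$ starts from the empty order and, until the order is full, appends an unused paper that maximizes $W$ of the extended order.

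Let $E=P\times\{1,\dots,n\}$ be the set of paper--position tuples. Each $Q\subseteq E$ \emph{encodes} an order $\cO_Q$: list the papers occurring in $Q$ by their earliest position, breaking ties in favor of the smaller paper index. A full order $[q_1,\dots,q_n]$ is encoded by $\{(q_1,1),\dots,(q_n,n)\}$, and we call sets of this form \emph{full}. The full set for the output of $\GRRR$ is $Q^{\alg}$. For $\alpha>0$, define
\[
f(Q)=W(\cO_Q)\,|Q|^{\alpha}\qquad\text{for all }Q\subseteq E .
\]
Thus $f(\emptyset)=0$, and \emph{two sets of the same size that encode the same order have the same value}.

Write $\rho_e(X)=f(X+e)-f(X)$. The function $f$ is \emph{monotone} if $f(X)\le f(Y)$ whenever $X\subseteq Y\subseteq E$. For $\gamma\ge1$, it is \emph{$\gamma$-weakly submodular} if
\[
\rho_e(Y)\le\gamma\,\rho_e(X)\qquad\text{whenever }X\subseteq Y\subseteq E\text{ and }e\in E\setminus Y .
\]
As in the original theorem and its proof, both conditions range over all subsets of $E$, including those that repeat papers or positions. Payan and Zick take the smallest $\alpha$ that makes $f$ monotone. We allow any $\alpha$ for which the two conditions hold.

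\section{Bounding the Welfare of Arbitrary Orders}
\label{sec:main}

We now prove the guarantee. Table~\ref{tab:example} illustrates the sets that appear in the proof.

\begin{theorem}
\label{thm:main}
Suppose that $f$ is monotone and $\gamma$-weakly submodular. Then any two full sets $Q$ and $Q^*$ satisfy
\[
f(Q)\ge\frac{1}{1+\gamma}\,f(Q^*)
\qquad\text{and}\qquad
W(\cO_Q)\ge\frac{1}{1+\gamma}\,W(\cO_{Q^*}).
\]
In particular, this holds when $Q=Q^{\alg}$ and $\cO_{Q^*}$ is an optimal full order for $\RRR$.
\end{theorem}

\begin{proof}
Let $F=P\times\{1\}$. The union of $F$ with any full set has $2n-1$ tuples, and it encodes $[p_1,\dots,p_n]$ because all papers tie in position $1$. Together with monotonicity, this gives
\begin{equation}
f(Q^*)\le f(Q^*\cup F)=f(Q\cup F). \label{eq:erase}
\end{equation}

Let $\cO_Q=[q_1,\dots,q_n]$, and for $1\le t\le n$ put
\[
X_t=\{(q_s,s):s>t\},\qquad Y_t=Q\cup\{(q_s,1):s>t\}.
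\]
Fix $t\ge2$ and let $e=(q_t,1)$. Then $X_t\subseteq Y_t$, $e\notin Y_t$, and $Y_t+e=Y_{t-1}$. The sets $X_t+e$ and $X_{t-1}$ have the same size and both encode $[q_t,\dots,q_n]$, so they have the same value. By weak submodularity,
\[
f(Y_{t-1})-f(Y_t)=\rho_e(Y_t)\le\gamma\,\rho_e(X_t)=\gamma\bigl(f(X_{t-1})-f(X_t)\bigr).
\]
Sum over $t=2,\dots,n$. Since $Y_1=Q\cup F$, $Y_n=Q$, $X_n=\emptyset$, and $X_1\subseteq Q$, we obtain
\begin{equation}
f(Q\cup F)-f(Q)\le\gamma f(X_1)\le\gamma f(Q). \label{eq:cost}
\end{equation}
By \eqref{eq:erase} and \eqref{eq:cost}, $f(Q^*)\le(1+\gamma)f(Q)$. Dividing by $n^\alpha$ gives the bound on $W$.
\end{proof}

\begin{table}[ht]
\centering
\caption{The sets in the proof for $\cO_Q=[p_3,p_2,p_1]$. While $Y_t$ grows from $Q$ to $Q\cup F$, the set $X_t$ grows through the suffixes of $Q$.}
\label{tab:example}
\smallskip
\begin{tabular}{clll}
\toprule
$t$ & $Y_t$ & $\cO_{Y_t}$ & $\cO_{X_t}$\\
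\midrule
$3$ & $Q$ & $[p_3,p_2,p_1]$ & $[\,]$\\
$2$ & $Q+(p_1,1)$ & $[p_1,p_3,p_2]$ & $[p_1]$\\
$1$ & $Q+(p_1,1)+(p_2,1)$ & $[p_1,p_2,p_3]$ & $[p_2,p_1]$\\
\bottomrule
\end{tabular}
\end{table}

Because $Q$ is arbitrary, the same assumptions give the same ratio for the variant of $\GRRR$ that examines only a sample of the remaining papers at each step. Payan and Zick use that variant in their largest experiment and leave its ratio unanalyzed. The proof also applies unchanged when $W$ is the welfare of one of their other picking sequence mechanisms, provided the corresponding $f$ satisfies the two assumptions.

\section{Comparison with the Greedy Analysis}
\label{sec:comparison}

This section, which is not needed for Theorem~\ref{thm:main}, examines the step that our proof avoids. Let $[q_1,\dots,q_n]$ be the greedy order, let $[q_1^*,\dots,q_n^*]$ be an optimal full order, and let $Q_t=\{(q_s,s):s\le t\}$. The proof of \citet{pz-extended} rests on the claim that
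\begin{equation}
\rho_{(q_t^*,t)}(Q_{t-1})\le\rho_{(q_t,t)}(Q_{t-1})\qquad\text{for every }t. \label{eq:greedy}
\end{equation}

If $q_t^*$ is still unused at step $t$, this follows from the greedy rule. Otherwise, they argue that the left side is zero, because a later copy of a paper does not change the order. However, that copy still increases the factor $|Q|^\alpha$. In this case the left side of \eqref{eq:greedy} minus the right side equals
\[
t^\alpha\bigl(W(\cO_{Q_{t-1}})-W(\cO_{Q_t})\bigr),
\]
which is positive whenever the greedy step lowers welfare. The assumptions do not rule this out, as we verify in Appendix~\ref{appx:proofs}.

\begin{proposition}
\label{prop:gap}
There is an instance with two papers in which $f$, taken with the smallest $\alpha$ that makes it monotone, is $\gamma$-weakly submodular for some finite $\gamma$, and yet \eqref{eq:greedy} fails at $t=2$.
\end{proposition}

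One could restore \eqref{eq:greedy} by redefining $f$ so that its size factor counts distinct papers rather than tuples, but this changes the assumptions of the theorem. Our proof works word for word with either definition, since under both the value of a set is determined by its size and the order it encodes.

\section{Conclusion}

When $f$ is monotone and $\gamma$-weakly submodular, the $1+\gamma$ guarantee for $\GRRR$ follows from the encoding of orders alone. These assumptions are therefore strong: on any instance that satisfies them, the best and worst full orders differ in welfare by a factor of at most $1+\gamma$. Greedy selection may well be valuable in practice. Finding natural conditions on affinities under which it provably outperforms an arbitrary order is an interesting direction for future work.

\appendix

\section{Missing Proofs}
\label{appx:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
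Take $k=2$, four reviewers with load limit $1$, and no further constraints. Let $p_1$ have affinities $(3,2,0,0)$ and let $p_2$ have affinities $(3,1,0,0)$. With unit load limits, each reviewer goes to the first paper that tries for it, so the envy check never blocks a pick. Hence
\[
W([p_1])=5,\qquad W([p_2])=4,\qquad W([p_1,p_2])=4,\qquad W([p_2,p_1])=5 .
\]
$\GRRR$ returns $[p_1,p_2]$, and the unique optimal full order is $[p_2,p_1]$. Inequality~\eqref{eq:greedy} fails at $t=2$ because
\[
\rho_{(p_1,2)}(Q_1)=5\cdot2^\alpha-5>4\cdot2^\alpha-5=\rho_{(p_2,2)}(Q_1).
\]

It remains to check the assumptions. The set $E-(p_1,1)$ encodes $[p_2,p_1]$ and $E$ encodes $[p_1,p_2]$, so monotonicity requires $5\cdot3^\alpha\le4\cdot4^\alpha$. Choose the smallest such $\alpha$, for which $(4/3)^\alpha=5/4$. Every nonempty order has welfare $4$ or $5$. Thus $\rho_e(\emptyset)\ge4$, and for $|X|=s\in\{1,2,3\}$ and $e\notin X$,
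\[
\rho_e(X)\ge4(s+1)^\alpha-5s^\alpha .
\]
The right side is positive for $s=1,2$ and zero for $s=3$, so $f$ is monotone.

If $X\subsetneq Y\subseteq E$ and $e\in E\setminus Y$, then $|X|\le2$, so $\rho_e(X)>0$. Let $\gamma$ be the maximum of $1$ and the finitely many ratios $\rho_e(Y)/\rho_e(X)$ over such triples. The defining inequality of weak submodularity then holds for $X\subsetneq Y$. It holds for $X=Y$ because $\gamma\ge1$ and $\rho_e(X)\ge0$.
\end{proof}

\end{document}
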